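\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Et}{\E_\theta}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\dtv}{d_{\mathrm{TV}}}

\begin{document}
\title[Twin networks of Hawkes processes]{Twin networks and the cost of an unknown population size for partially observed Hawkes processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider $N$ Hawkes processes in mean field interaction on a directed Bernoulli($p$) graph, with $0<p<1$. The system is subcritical and stationary, and its kernel is bounded with a finite second moment. We record $K$ individuals during a time $t$, and we do not know $N$. For every nonincreasing kernel and every fixed $\lambda\in(0,1)$, we construct a twin network with about $\lambda N$ individuals and another branching ratio, whose record is within $C\sqrt{Kt}/N$ of the original one in total variation. For exponential kernels, the same bound holds with a system without any interaction in place of the twin. A finer bound for nearby twins and an explicit estimator then show that the minimax error for $p$, and the minimax relative error for $N$, are of order $\min\{1,N^2/(Kt)\}$ for $1\le t\le N^2/(\log N)^3$. For instance, when $K$ is of order $N$, not knowing $N$ raises the time needed to estimate $p$ from at most $\sqrt N$ to $N$.
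\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

\subsection{Motivation}
Delattre and Fournier \cite{DF} showed that the density $p$ of the interaction graph of $N$ Hawkes processes can be estimated without recovering the graph. Liu \cite{Liu} extended this to the case where only $K$ of the $N$ individuals are recorded. For a subcritical system with a rapidly decaying kernel and $K\gg\log N$, the error is essentially
\begin{equation}\label{liurate}
\frac1{\sqrt K}+\frac N{t\sqrt K}+\frac N{K\sqrt t}.
\end{equation}
Central limit theorems are given in \cite{LXZ}, and a model in discrete time is treated in \cite{CLO}. Optimality is discussed in \cite{DF,Liu,CLO} on simplified models, and \cite{CLO} leaves a lower bound for the interacting system itself as an open problem.

The estimator of \cite{Liu} takes $N$ as an input. But someone who records a few hundred neurons rarely knows how many others belong to the same network. This paper determines what the record says about the network when $N$ is unknown.

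\subsection{Model}
Individual $j$ influences individual $i$ when $\theta_{ij}=1$, the $\theta_{ij}$ being independent Bernoulli($p$) variables. The counting process $Z^i$ of the actions of $i$ has intensity
\begin{equation}\label{model}
\mu+\frac1N\sum_{j=1}^N\theta_{ij}\int_{-\infty}^{s-}\phi(s-s')\,dZ^j_{s'}
\end{equation}
at time $s$. The branching ratio $\rho=p\int_0^\infty\phi$ is smaller than $1$ and the system is at equilibrium. We observe $Z^1,\dots,Z^K$ on $[0,t]$. The graph and the four parameters $N,\mu,p,\phi$ are unknown.

\subsection{Main goals}
Our main result is an obstruction. A network with a nonincreasing kernel has a \emph{twin} of every smaller size, with another branching ratio and, in general, another density. For comparable sizes, no test distinguishes the two as long as the number of recorded actions, which is of order $Kt$, is small compared with $N^2$. This holds even when the twin has only $K$ individuals. One then cannot tell whether the record covers the whole population.

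We also bound the distance between nearby twins when $Kt\gg N^2$. This gives the lower bound $N^2/(Kt)$ on the estimation error, and we show with an explicit estimator that it is sharp. All the lower bounds are proved for the system \eqref{model}, with its hidden individuals and its random graph.

\begin{remark}
Haehne et al.\ \cite{HCPT} detect the size of a network from the rank of a matrix of transient trajectories. Dahmen et al.\ \cite{DGDH} use the dispersion of the covariances across recorded pairs to infer a spectral radius, $N$ being given. Our estimator borrows from them the idea of using this dispersion. Wilting and Priesemann \cite{WP} estimate a branching ratio under subsampling from the decay of correlations, the generation time being fixed. This does not conflict with our result, since twins have different kernels. Jung and Lee \cite{JL} study the spurious excitation produced by a common signal. Theorem \ref{null} below is a statement of that kind for the entire law of a finite record.
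\end{remark}

\begin{remark}
The proofs use the cluster representation \cite{HO}, the tree formula for cumulants \cite{JHR}, the Wiener--Hopf equation for covariances \cite{H,BM} and the Fock space isometry \cite{LP}. The interpolations are in the spirit of Lindeberg's and Stein's methods. That nonincreasing densities can serve as Wiener--Hopf factors is an idea from Vigon \cite{V}.
\end{remark}

\section{Main results}

\subsection{Setting}
A \emph{network} is a quadruple $(N,\mu,p,\phi)$, with $\phi\ge0$ measurable and null on $(-\infty,0]$. Given $\theta$, we let $Z$ be the stationary process with intensity \eqref{model}. On the exponentially unlikely event that $(N^{-1}\theta_{ij}\int\phi)$ has spectral radius at least $1$, we take $Z$ empty. We write $\Et$ for the expectation given $\theta$, and $\bP^{K,t}$ for the law of the record, averaged over $\theta$.

With $\check f(s)=f(-s)$, $g=p\phi$ and $h=\sum_{n\ge1}g^{*n}$, we set
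\begin{equation}\label{three}
m=\frac\mu{1-\rho},\qquad v=\frac{m^2\rho^2(1-p)}{pN},\qquad \cC=\frac mN\big(h+\check h+h*\check h\big).
\end{equation}
Two networks are \emph{twins} if they have the same $m$, the same $v$ and the same function $\cC$. Primes refer to the second network.

\subsection{Assumptions}
For $b>2$, we consider the condition
\begin{equation}\tag{$H(b)$}
\mu\in[\tfrac1b,b],\qquad p,\rho\in[\tfrac1b,1-\tfrac1b],\qquad \sup\phi\le b,\qquad \int_0^\infty s^2\phi(s)ds\le b.
\end{equation}

\subsection{The results on twin networks}
\begin{theorem}\label{twin}
Assume $(H(b))$ and that $\phi$ is nonincreasing on $(0,\infty)$. Fix $\lambda_0\in(0,1)$. For all integers $N'<N$ with $\lambda:=N'/N\ge\lambda_0$, the network $(N,\mu,p,\phi)$ has a twin $(N',\mu',p',\phi')$, and
\begin{equation}\label{param}
\frac1{(1-\rho')^2}-1=\lambda\Big(\frac1{(1-\rho)^2}-1\Big),\qquad \frac{1-p'}{p'}=\lambda\Big(\frac\rho{\rho'}\Big)^2\frac{1-p}p .
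\end{equation}
There is a constant $C$, depending only on $\mu,p,\phi,\lambda_0$, such that:

(i) for all $1\le K\le N'$ and $t\ge1$,
$$\dtv(\bP^{K,t},\bP'^{K,t})\le C\sqrt{\frac{Kt}{N^2}};$$

(ii) if moreover $K\le N/2$, $N\le t\le N^2/(\log N)^3$ and $N-N'\ge(\log N)^2$,
$$\dtv(\bP^{K,t},\bP'^{K,t})\le C\sqrt{\frac{N-N'}N\cdot\frac{Kt}{N^2}}.$$
\end{theorem}

\begin{remark}\label{expo}
Let $g(s)=(\gamma_1-\gamma_0)e^{-\gamma_1s}$ with $0<\gamma_0<\gamma_1$. Then $\rho=1-\gamma_0/\gamma_1$ and
$$\cC(s)=\frac{m(\gamma_1^2-\gamma_0^2)}{2\gamma_0N}e^{-\gamma_0|s|}.$$
The twins have exponential kernels, with the same $\gamma_0$ and $\gamma_1'^2-\gamma_0^2=\lambda(\gamma_1^2-\gamma_0^2)$. For example, take $\gamma_0=1$, $\gamma_1=5$ and $\gamma_1'=2$. If $t\ll K$, one eighth of a network with $8K$ individuals, $p=8/33$ and $\rho=4/5$ cannot be told from a fully observed network with $K$ individuals and $p'=\rho'=1/2$.
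\end{remark}

For these kernels, even the presence of an interaction is undetectable. Put $A=2(\gamma_1^2-\gamma_0^2)/\gamma_0$. Let $\Xi$ be a Poisson process on $\R$ with rate $Nm\gamma_0/(2A)$, independent of i.i.d.\ standard Gaussian variables $G_i$. Let $\mathbf Q^{K,t}$ be the law on $[0,t]$ of $K$ processes which, given $\Xi$ and $(G_i)$, are independent and Poisson with intensities
$$\Big(\frac m2+\sqrt v\,G_i\Big)_++\frac AN\int_{-\infty}^{s}e^{-\gamma_0(s-s')}\,\Xi(ds').$$

\begin{theorem}\label{null}
Assume $(H(b))$ with $g$ as in Remark \ref{expo}. There is $C$, depending only on $\mu,p,\phi$, such that $\dtv(\bP^{K,t},\mathbf Q^{K,t})\le C\sqrt{Kt}/N$ for all $1\le K\le N$ and $t\ge1$.
\end{theorem}

\subsection{The result on estimation}
Let $K\ge2$. We write $\langle u\rangle$ for the average of $u_{ij}$ over the ordered pairs $i\ne j$ in $\{1,\dots,K\}$. Cut $[0,t]$ into five intervals of length $t_0=t/5$, and call $I_1,I_2,I_3$ the first, third and fifth. With $\hat m_i^l=Z^i(I_l)/t_0$, we define
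$$\hat c^{\,l}_{ij}(f)=\frac1{t_0}\int_{I_l}\int_{I_l}f(s-s')\,(dZ^i_s-\hat m^l_i\,ds)(dZ^j_{s'}-\hat m^l_j\,ds'),$$
$$\hat m=\frac1K\sum_{i\le K}\hat m^3_i,\qquad \hat\cC(f)=\langle\hat c^{\,3}(f)\rangle,\qquad \hat V(f,f')=\langle\hat c^{\,1}(f)\hat c^{\,2}(f')\rangle-\langle\hat c^{\,1}(f)\rangle\langle\hat c^{\,2}(f')\rangle.$$
For $q\in[1,2]$, let $f_q(s)=e^{-qs}\one_{\{s>0\}}$ and $\hat\ell_q(s)=\hat\cC(f_q(s+\cdot))\one_{\{0<s\le\sqrt K\}}$. Let $(\hat\alpha_1,\hat\alpha_2)$ minimize
$$\int_1^2\Big[\hat V(f_q,f_1)-\alpha_1\hat\cC(f_q)+\alpha_2\hat V(\hat\ell_q,f_1)\Big]^2dq .$$
Finally, with $\Delta=K^{1/6}$,
$$\hat N=\hat m\hat\alpha_2,\qquad \hat p=\frac{\hat V(f_1,f_1)}{\hat V(f_1,f_1)+\hat\alpha_1^2},\qquad \hat\rho=1-\Big(1+\hat\alpha_2\hat\cC(\one_{[-\Delta,\Delta]})\Big)^{-1/2}.$$
An estimator which is not well defined is set to $0$.

\begin{theorem}\label{upper}
Assume $(H(b))$. There is $C$, depending only on $b$, such that for all $2\le K\le N$ and $t\ge1$,
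\begin{align*}
\E\Big[1\wedge\Big(\Big|\frac{\hat N}N-1\Big|+|\hat p-p|\Big)\Big]&\le C\Big(\frac{N^2}{Kt}+\frac1K\Big),\\
\E\big[1\wedge|\hat\rho-\rho|\big]&\le C\Big(\frac{N^2}{Kt}+\frac1{K^{1/3}}\Big).
\end{align*}
\end{theorem}

\subsection{The minimax rate}
Let $\mathcal R_N$, $\mathcal R_p$ and $\mathcal R_\rho$ be the minimax risks for the losses $1\wedge|\hat N/N-1|$, $1\wedge|\hat p-p|$ and $1\wedge|\hat\rho-\rho|$. The infimum is over all functions of the record. The supremum is over the networks satisfying $(H(b))$ with $n\le N\le2n$.

\begin{cor}\label{minimax}
For every large enough $b$, there are $c,C>0$ such that for all large $n$, all $1\le K\le n$ and all $1\le t\le n^2/(\log n)^3$,
$$c\Big(1\wedge\frac{n^2}{Kt}\Big)\le\mathcal R_N,\ \mathcal R_p\le C\Big(1\wedge\frac{n^2}{Kt}\Big).$$
The lower bound also holds for $\mathcal R_\rho$. Along any sequence with $n\to\infty$, $(\log n)^3\ll K\le n$ and $t\ge1$, each of the three risks tends to $0$ if and only if $Kt/n^2\to\infty$.
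\end{cor}

\begin{remark}
The lower bounds only use exponential kernels, so a parametric assumption does not help. If $N$ is known, \eqref{liurate} essentially requires $t\gg N/\sqrt K$ and $t\gg N^2/K^2$. If $N$ is only known up to a factor $2$, one needs $t\gg N^2/K$. We make no claim of optimality for $t>n^2/(\log n)^3$.
\end{remark}

\begin{remark}\label{start}
In \cite{DF,Liu} the system starts empty at time $0$, and the subcritical estimators use the window $[t,2t]$. Theorem \ref{upper} holds for this observation too, and so does Corollary \ref{minimax} when $t\ge(\log n)^2$. Our lower bounds do not cover a record containing the onset of the activity.
\end{remark}

\section{On the choice of the twins and of the estimators}

In the whole paper, we set
$$\tau=\frac{Kt}{N^2},\qquad \delta=1-\frac{N'}N,\qquad \xi_{ij}=\theta_{ij}-p,\qquad a=\frac{m\phi}N .$$
The constants $c,C>0$ may change from line to line, with the dependence allowed by the theorem being proved.

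We first argue informally. The rates of the individuals have mean close to $m$ and variance close to $v$. The covariance density of $Z^i$ and $Z^j$ is close to $\cC+\xi_{ij}a+\xi_{ji}\check a$. The three statistics of \cite{Liu} measure $m$, $v$ and $\int\cC$, which determine $p$ once $N$ is given. One could hope that the whole function $\cC$ determines $N$ as well. It does not, because a change of $N$ can be compensated exactly by a change of kernel.

To separate twins, one has to see a finer feature, such as the terms $\xi_{ij}a$. These have size $1/N$, and each is measured with noise $t^{-1/2}$. Their variance over $K^2$ pairs is thus measured with relative error $N^2/(Kt)$. It reveals the function
$$\psi=\sqrt{p(1-p)}\,a=\sigma mg/N,\qquad\text{where }\sigma=\sqrt{(1-p)/p}.$$

The estimators rest on the following exact identity. In the convolution algebra, with unit $\delta_0$,
$$(\delta_0-g)*(\delta_0+N\cC/m)=\delta_0+\check h,$$
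and the right side vanishes on $(0,\infty)$. Hence $\cC=mg/N+g*\cC$ on $(0,\infty)$. Write $u(f)=\int uf$ and $\ell_q(s)=\cC(f_q(s+\cdot))\one_{\{s>0\}}$. Multiplying by $\sigma f_q$ and integrating, we get
\begin{equation}\label{WH}
\psi(f_q)=\sigma\,\cC(f_q)-\frac Nm\,\psi(\ell_q).
\end{equation}
So $\sigma$ and $N/m$ are the coefficients of a linear regression.

\section{Construction of the twins}

For $\eta\in(0,1)$, let $\cS_\eta=\sum\eta^{k+l}g^{*k}*\check g^{*l}$, the sum being over $k,l\ge0$ with $k+l\ge2$.

\begin{lemma}\label{constr}
Under the assumptions of Theorem \ref{twin}, there is a twin of size $N'$. It satisfies \eqref{param} and $(H(b'))$ for some $b'=b'(b,\lambda_0)$. Moreover $g'\ge\lambda(1-\rho)g$ and
\begin{equation}\label{close}
|\mu-\mu'|+|p-p'|+\|g-g'\|_{L^1}+\|g-g'\|_{L^\infty}\le C\delta .
\end{equation}
For each $\eta\in(0,1)$ there is $C_\eta$ such that, if $\delta\le\eta/2$,
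\begin{equation}\label{dom}
\delta g+|g-g'|\le C_\eta\,\delta\,\cS_\eta\qquad\text{on }(0,\infty).
\end{equation}
\end{lemma}

\begin{proof}
Let $w=g+\check g-g*\check g$, so that $\delta_0-w=(\delta_0-g)*(\delta_0-\check g)$ and $N\cC/m=(\delta_0-w)^{-1}-\delta_0$. The function $w$ is even, with integral $1-(1-\rho)^2<1$. Since $g$ is nonincreasing, $(1-\rho)g\le w\le g$ on $(0,\infty)$.

Set $w'=\lambda\sum_{n\ge0}\delta^nw^{*(n+1)}$. This function is even and nonnegative, its integral is less than $1$, and
\begin{equation}\label{wprime}
\delta_0-w'=(\delta_0-w)*(\delta_0-\delta w)^{-1},\qquad (\delta_0-w')^{-1}-\delta_0=\lambda\big[(\delta_0-w)^{-1}-\delta_0\big].
\end{equation}
Consider the killed random walk with step density $w'$, and let $g'$ be the defective density of its first positive value. Then $g'\ge w'\ge\lambda(1-\rho)g$ on $(0,\infty)$. The Spitzer--Baxter identity \cite[XVIII.3]{F} states that
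$$\log(\delta_0-g')=\one_{(0,\infty)}\log(\delta_0-w'),$$
logarithms being power series in the convolution algebra. By symmetry, $\delta_0-w'=(\delta_0-g')*(\delta_0-\check g')$. Put $\rho'=\int g'$ and $\mu'=m(1-\rho')$, define $p'$ by \eqref{param}, and let $\phi'=g'/p'$. By \eqref{wprime}, this is a twin and the first relation in \eqref{param} holds.

We also have $\log(\delta_0-g)=\one_{(0,\infty)}\log(\delta_0-w)$. So \eqref{wprime} gives $\delta_0-g'=(\delta_0-g)*\exp(u)$ with $0\le u\le-\log(\delta_0-\delta w)$, whence
$$|g-g'|\le(\delta_0+g)*\sum_{n\ge1}\delta^nw^{*n}.$$
With \eqref{param}, this yields \eqref{close} and $(H(b'))$. Now use $w\le g+\check g$ and expand. The coefficient of $g^{*k}*\check g^{*l}$ is $\delta$ if $k+l=1$, and at most $(2\delta)^{k+l}+(2\delta)^{k+l-1}$ otherwise. Thus $|g-g'|\le\delta g+4\delta\eta^{-2}\cS_\eta$ on $(0,\infty)$.

It remains to see that $g\le C(g*g+g*\check g)$. Choose $s_0>0$ with $g(2s_0)>0$. For $s\ge s_0$ we have $g*g(s)\ge g(s)\int_0^{s_0}g$. For $0<s\le s_0$ we have $g*\check g(s)\ge s_0g(2s_0)^2$, and $g$ is bounded.
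\end{proof}

\section{Analysis of the cumulants and of a random matrix}

\subsection{Cumulants}
Consider a stationary Hawkes system on $\{1,\dots,N\}$ with baselines $\mu_i$ and kernels $\Phi_{ij}$. We call it \emph{regular} if:
\begin{itemize}
\item $0\le\mu_i\le C$;
\item $0\le\Phi_{ij}\le\phi_*/N$, where $\sup\phi_*+\int(1+s^2)\phi_*\le C$;
\item the row and column sums of $\int\Phi$ are at most $1-c$.
\end{itemize}
Then $\Psi=\sum_{n\ge1}\Phi^{*n}$ satisfies $\Psi_{ij}\le C/N$, and $\int\Psi$ has bounded row and column sums. The rates $m_i$ are bounded.

By \cite{HO}, the process is a Poisson superposition of families. Immigrants of type $i$ arrive at rate $\mu_i$, and an action $(j,s')$ has Poisson children $(i,s)$ with intensity $\Phi_{ij}(s-s')$. The size of a family is dominated by that of a Poisson$(1-c)$ Galton--Watson tree, so it has exponential tails.

The factorial cumulant density $\kappa_k(x_1,\dots,x_k)$ is the intensity of ordered $k$-tuples of distinct actions in a common family. Here $x_l\in\{1,\dots,N\}\times\R$, and $dx$ stands for counting measure times Lebesgue measure.

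\begin{lemma}\label{tree}
(i) For a regular system and $1\le l\le k$,
$$\int\kappa_k(x_1,\dots,x_k)\,dx_{l+1}\cdots dx_k\le(Ck)^{2k}N^{1-l}.$$

(ii) For two regular systems, with $d=\sum_i|\mu_i-\mu_i'|+\sum_{i,j}\|\Phi_{ij}-\Phi_{ij}'\|_{L^1}$,
$$\sum_{i=1}^N\int|\kappa_k-\kappa_k'|\big((i,0),x_2,\dots,x_k\big)\,dx_2\cdots dx_k\le(Ck)^{2k}d .$$
\end{lemma}

\begin{proof}
Decomposing according to the most recent common ancestors, as in \cite{JHR}, expresses $\kappa_k$ as a sum over rooted trees. A tree has the vertices $x_1,\dots,x_k$, and additional vertices with at least two children each. Its weight is the rate at the root times one factor $\Psi$ per edge, integrated over the additional vertices. There are at most $(2k)^{2k}$ trees, each with fewer than $2k$ vertices.

For (i), attach to each vertex other than $x_1$ its edge towards $x_1$. Bound the edges attached to $x_2,\dots,x_l$ by $C/N$. Then integrate the free vertices, starting with those farthest from $x_1$. Each gives a factor $C$.

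For (ii), the identity $\Psi-\Psi'=(\delta_0I+\Psi)*(\Phi-\Phi')*(\delta_0I+\Psi')$ gives
$$\sum_{i,j}\|\Psi_{ij}-\Psi'_{ij}\|_{L^1}+\sum_i|m_i-m_i'|\le Cd.$$
In each tree, replace the factors one at a time. By translation invariance, we may fix the time of a vertex of the modified factor instead of that of $x_1$. We then integrate the other vertices towards this factor.
\end{proof}

\subsection{The random matrix}
Assume $(H(b))$. Let $\one$ be the vector of ones, and
$$P=N^{-1}\one\one^T,\qquad B=\frac{(\xi_{ij})}{pN},\qquad x=B\one,\qquad y=B^T\one,\qquad \bar x=N^{-1}\one^Tx .$$
We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms. For a matrix of functions, $\|r\|_F^2=\sum_{i,j}\|r_{ij}\|_{L^2}^2$. Let
$$\Omega=\Big\{\max_i(|x_i|\vee|y_i|)\le c_0,\quad \|B\|\le C_0N^{-1/2}\Big\},$$
with $c_0$ small and $C_0$ large. By Hoeffding's inequality and \cite[Theorem 4.4.5]{Ver}, $\Pr(\Omega^c)\le Ce^{-cN}$.

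On $\Omega$ the system \eqref{model} is regular and $|x|\le C_0$. We write $m_i=m(1+z_i)$ and $c_{ij}(s)=\kappa_2((i,s),(j,0))$. Then $z=\rho x+\rho(P+B)z$, so that $\max_i|z_i|\le Cc_0$. The entries of $(P+B)^n$ are at most $C(1+c_0)^n/N$. Hence, for an even function $H$,
\begin{equation}\label{env}
\Psi_{ij}+c_{ij}\le H/N,\qquad \sup H+\int(1+s^2)H\le C .
\end{equation}
Let $\cT$ consist of $BP$, $PB$, $B^2$, $BB^T$, $B\,\diag(x)$ and their transposes.

\begin{lemma}\label{matrix}
On $\Omega$,
\begin{align*}
z&=\rho x+\rho^2Bx+\frac{\rho^2}{1-\rho}\bar x\one+z^\circ,\\
c_{ij}&=\cC+\xi_{ij}a+\xi_{ji}\check a+r_{ij},\qquad r=\sum_{T\in\cT}\alpha_TT+r^\circ,
\end{align*}
where
$$\E\big[\one_\Omega(|z^\circ|^2+\|r^\circ\|_F^2)\big]\le\frac C{N^2},\qquad \E\big[\one_\Omega(|z-\rho x|^2+\|r\|_F^2)\big]\le\frac CN .$$
The functions $\alpha_T$ are deterministic and $\|\alpha_T\|_{L^2}\le C$. For the twins of Lemma \ref{constr}, $\|\alpha_T-\alpha_T'\|_{L^2}\le C\delta$. If $B$ is replaced by $0$, then $z=0$ and $c_{ij}=\cC$.
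\end{lemma}

\begin{proof}
The entries of $B$ are independent, centered and bounded by $C/N$. Expanding the squares gives
\begin{equation}\label{mom}
\E[\bar x^2]\le CN^{-2},\qquad \E[(y^Tx)^2]+\E\sum_ix_i^2y_i^2\le CN^{-1}.
\end{equation}
Let $\mathsf g,\mathsf h$ be the Fourier transforms of $g,h$ at a given frequency. Put $Q=(I-\mathsf g(P+B))^{-1}$ and $Q_0=(I-\mathsf gP)^{-1}=I+\mathsf hP$. Both have bounded norm on $\Omega$, and $Q=Q_0+\mathsf gQ_0BQ$.

At frequency zero,
$$z=\rho Qx=\rho Q_0x+\rho^2Q_0BQ_0x+\rho^3(Q_0B)^2Qx.$$
This gives the expansion of $z$ with $|z^\circ|\le C(N^{-1}+|\bar x|+N^{-1/2}|y^Tx|)$. The bounds on $z$ follow from \eqref{mom} and $|Bx|\le CN^{-1/2}$.

With $U=Q-I$ and $\Sigma=m(I+\diag(z))$, the Fourier transform of $(c_{ij})$ is $U\Sigma+\Sigma U^*+U\Sigma U^*$. Call a matrix a remainder if its Frobenius norm is at most
$$C|\mathsf g|\Big(\frac1N+|\bar x|+\frac{|z-\rho x|}{\sqrt N}+\frac{(\sum_ix_i^2y_i^2)^{1/2}}{\sqrt N}\Big).$$
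A product with three factors among $B,B^T$ has Frobenius norm at most $C/N$. The same holds for a product with two such factors and one factor $P$, which has rank one. Also $PBP=\bar xP$. Hence, up to a remainder,
$$U=\mathsf hP+\mathsf gB+\mathsf g\mathsf h(PB+BP)+\mathsf g^2B^2 .$$
For the same reasons, up to a remainder, $UU^*-|\mathsf h|^2P$ is a combination of $BP$, $(BP)^T$ and $BB^T$.

The entries of $U$ are at most $C|\mathsf g|/N$, so $U\diag(z-\rho x)$ is a remainder. Next, $PB\diag(x)$ has entries $x_jy_j/N$, while $BP\diag(x)=xx^T/N$ and $\|B^2\diag(x)\|_F\le C/N$. Thus $U\diag(x)=\mathsf h(BP)^T+\mathsf gB\diag(x)$ up to a remainder.

Finally, $U\diag(z)U^*$ is a remainder. Indeed $\|U-\mathsf hP\|\le C|\mathsf g|N^{-1/2}$, $|z|\le C$, $\|\diag(z)P\|_F=|z|N^{-1/2}$ and $P\diag(z)P=N^{-1}(\one^Tz)P$.

Collecting the terms gives the expansion of $c_{ij}$. The bounds follow from Plancherel's identity and from $\|T\|_F\le CN^{-1/2}$ for $T\in\cT$. The Fourier transform of $\alpha_T$ is a fixed polynomial in $m,\rho,\mathsf g,\mathsf h,\bar{\mathsf g},\bar{\mathsf h}$ which vanishes when $\mathsf g=\mathsf h=0$. So the claims on $\alpha_T$ follow from \eqref{close}.
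\end{proof}

\section{A smoothing inequality}

In Sections 6 to 8, we may assume that $N$ is large and $t\le N^2$. Put $L=\log N$, $M=\lceil L^2\rceil$, $\beta=\mu/(4e)$ and $E=\{1,\dots,K\}\times[0,t]$. An event or an error is \emph{negligible} if its probability or size is at most $Ce^{-cL^2}$.

\subsection{Derivatives with respect to the cumulants}
Let $\nu$ be a finite measure on the configurations of $1$ to $M$ points of $E$. We assume that its $k$-point part has a bounded symmetric density $\nu_k$ with respect to $dx_1\cdots dx_k/k!$. Superposing the configurations of a Poisson process with intensity $\nu$ gives a point process on $E$. Its factorial cumulant densities are
$$X_k(x_1,\dots,x_k)=\sum_{l\ge0}\frac1{l!}\int\nu_{k+l}(x_1,\dots,x_{k+l})\,dx_{k+1}\cdots dx_{k+l}.$$
This relation is linear and triangular, so we identify $\nu$ with $X=(X_1,\dots,X_M)$, also for signed measures. Let $\cK$ be the convex set of those $X$ for which $\nu\ge0$ and $\nu_1\ge\beta$. For $r\ge1$, we define the Hilbert norm
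$$\|Y\|_{(r)}^2=\sum_{k=1}^M\frac{r^k}{k!\,\beta^k}\|Y_k\|_{L^2(E^k)}^2 .$$
Fix a measurable function $G$ of the configuration, with $|G|\le1$. For $X\in\cK$, let $F(X)$ be its expectation under the corresponding point process.

\begin{lemma}\label{fock}
At every $X\in\cK$, the $r$-th derivative $\nabla^rF(X)$ has Hilbert--Schmidt norm at most $1$ with respect to $\|\cdot\|_{(r)}$. In particular, $|F(X)-F(X')|\le\|X-X'\|_{(1)}$ on $\cK$.
\end{lemma}

\begin{proof}
The law of the process is the convolution exponential of $\nu-\nu(1)\delta_\emptyset$, which is an entire function of the signed measure $\nu$. Let $D_xG=G(\cdot+\delta_x)-G$. Adding a configuration $\pi$ acts on $G$ as $\prod_{x\in\pi}(1+D_x)$. Therefore, differentiating in the direction $Y$ amounts to applying to $G$ the operator
$$\sum_{k=1}^M\frac1{k!}\int Y_k(x_1,\dots,x_k)D_{x_1}\cdots D_{x_k}\,dx_1\cdots dx_k.$$
With $T_n(x_1,\dots,x_n)=\E[D_{x_1}\cdots D_{x_n}G]$, we obtain
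$$\nabla^rF(X)[Y^1,\dots,Y^r]=\sum_{k_1,\dots,k_r}\frac{(Y^1_{k_1}\otimes\dots\otimes Y^r_{k_r},T_{k_1+\dots+k_r})_{L^2}}{k_1!\cdots k_r!}.$$
Since $\sum_{k_1+\dots+k_r=n}1/(k_1!\cdots k_r!)\le r^n/n!$, the squared Hilbert--Schmidt norm is at most $\sum_n\beta^n\|T_n\|_{L^2}^2/n!$.

As $\nu_1\ge\beta$, the process is the sum of a Poisson process $\Pi$ with intensity $\beta$ and of an independent process $\Pi'$. The isometry \cite[Theorem 1.1]{LP} states that $\E[G_1(\Pi)^2]=\sum_{n\ge0}\beta^n\|\E D^nG_1(\Pi)\|_{L^2}^2/n!$ for square integrable $G_1(\Pi)$. Applying it to $G_1(\pi)=\E G(\pi+\Pi')$ bounds the above sum by $1$.
\end{proof}

For $e=(i,j)\in\{1,\dots,K\}^2$ and $f$ supported in $(0,\infty)$, let $\iota_e(f)$ be the vector whose only nonzero component is the symmetric function
$$\big((k,s),(l,s')\big)\mapsto\one_{\{(k,l)=e\}}f(s-s')+\one_{\{(l,k)=e\}}f(s'-s).$$
Different $e$ give disjoint supports, and $\|\iota_e(f)\|_{(r)}\le Cr\sqrt t\,\|f\|_{L^2}$. All sums over $e$ run over these $K^2$ pairs.

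\begin{lemma}\label{orth}
Let $X\in\cK$ and $X+Y_e\in\cK$ for all $e$. Assume that $\|Y_e\|_{(r)}\le r\epsilon$ for all $r\le M$, with $\epsilon\le1/10$. Then, for any vectors $W_e=\iota_e(f_e)$,
$$\Big|\sum_e\big(\nabla F(X+Y_e)-\nabla F(X)\big)[W_e]\Big|\le C\epsilon\Big(\sum_e\|W_e\|_{(1)}^2\Big)^{1/2}.$$
\end{lemma}

\begin{proof}
Denote the last square root by $W$, and apply Taylor's formula at $X$. The term involving $\nabla^rF$, for $2\le r<M$, is
$$\frac1{(r-1)!}\nabla^rF(X)\Big[\sum_eW_e\otimes Y_e^{\otimes(r-1)}\Big].$$
The tensors in the sum are orthogonal. By Lemma \ref{fock}, this term is at most $r^r\epsilon^{r-1}W/(r-1)!\le r3^r\epsilon^{r-1}W$. The Taylor remainders add up to at most $M3^M\epsilon^{M-1}\sum_e\|W_e\|_{(1)}\le KM3^M\epsilon^{M-1}W$. This is at most $C\epsilon W$, because $M\ge(\log N)^2$.
\end{proof}

\subsection{The vector associated with a graph}
For $\theta\in\Omega$, let $X(\theta)$ correspond to the intensity of the traces of the families on $E$, after discarding the traces with more than $M$ points. This changes the law of the record by at most $CNte^{-cM}$, which is negligible. Childless immigrants give $\nu_1\ge\mu/e=4\beta$. The same holds for a twin, since $\mu'\ge\mu$.

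By the exponential tails, $\|\kappa_k-X_k(\theta)\|_{L^1(E^k)}\le Nt(Ck)^ke^{-cM}$. Using $\|f\|_{L^2}^2\le\|f\|_{L^\infty}\|f\|_{L^1}$ and Lemma \ref{tree}(i), we get
$$\|(\kappa_k)_{k\le M}-X(\theta)\|_{(M)}^2\le tN^{-10}.$$
This error is smaller than all the bounds below, and we will not mention it again. In the same way, $\|\kappa_k\|^2_{L^2(E^k)}\le(Ck)^{4k}KtN^{1-k}$. So the components of order at least $3$ and at least $4$ satisfy
\begin{equation}\label{high}
\|X_{\ge3}(\theta)\|_{(1)}^2\le C\tau,\qquad \|X_{\ge4}(\theta)\|_{(1)}^2\le C\tau/N.
\end{equation}

Suppose that $\theta,\tilde\theta\in\Omega$ differ in at most two entries. Lemma \ref{tree} with $d\le C/N$ gives $\sum_i|m_i-\tilde m_i|\le C/N$, and $\|\kappa_k-\tilde\kappa_k\|^2_{L^2(E^k)}\le(Ck)^{4k}tN^{-k}$ for $k\ge2$. Hence
\begin{equation}\label{sens}
\|X(\theta)-X(\tilde\theta)\|_{(r)}\le Cr\sqrt t/N,\qquad r\le M .
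\end{equation}

A vector $u=(u_i)$ is viewed as a first component, equal to $u_i$ at $(i,s)\in E$. Adding it to $X$ adds it to $\nu_1$. We also set
$$S=\sum_e\xi_e\,\iota_e(a).$$
Outside $\cK$, or when their argument is undefined, we set $F$ and $\nabla F$ to zero. The $L^2$ norms of the quantities below are bounded by powers of $N$, up to an integrable factor $(1-u)^{-1/2}$ in Section 8. Negligible events may therefore be discarded.

\section{The first bound in total variation}

We prove Theorem \ref{twin}(i) and Theorem \ref{null}. We may assume that $\tau$ is smaller than a suitable constant, so that $\sqrt t/N$ is small. Let $X^0$ be the vector of the regular system with all kernels equal to $g/N$, which corresponds to $B=0$.

\begin{lemma}\label{erase}
We have $|\E F(X(\theta))-\E F(X^0+mz)|\le C\sqrt\tau$.
\end{lemma}

\begin{proof}
For $u\in[0,1]$, let $X^u(\theta)=uX(\theta)+(1-u)(X^0+mz)$. It belongs to $\cK$ on $\Omega$, if $c_0$ is small, and it satisfies \eqref{sens}. Its derivative in $u$ is $S+R$, where $R$ has no first component and has second component given by $(r_{ij})$. By exchangeability, Lemma \ref{matrix} and \eqref{high},
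$$\E[\one_\Omega\|R\|_{(1)}^2]\le Ct\frac KN\E[\one_\Omega\|r\|_F^2]+C\tau\le C\tau .$$
By Lemma \ref{fock}, $R$ contributes at most $C\sqrt\tau$.

Let $\theta^e$ be $\theta$ with the entry $e$ flipped. Since $\theta_e$ is Bernoulli and independent of the other entries,
$$\E\,\nabla F(X^u(\theta))[S]=p(1-p)\,\E\sum_e\big(\nabla F(X^u(\theta^e))-\nabla F(X^u(\theta))\big)\big[(1-2\theta_e)\iota_e(a)\big].$$
By Lemma \ref{orth}, this is at most $C(\sqrt t/N)(K\sqrt t/N)=C\tau$ in absolute value. We conclude by integrating in $u$.
\end{proof}

Let $D_i=\sum_j\theta_{ij}$ and $\bar D_i=(D_i-Np)/\sqrt{Np(1-p)}$, so that $m\rho x_i=\sqrt v\,\bar D_i$. By \cite{Rio}, the quadratic Wasserstein distance $W_2$ between a standardized sum of $N$ bounded i.i.d.\ variables and the Gaussian law is $O(N^{-1/2})$. We can thus couple $\theta$, $\theta'$ and $(G_i)$ so that $\E(\bar D_i-G_i)^2+\E(\bar D_i'-G_i)^2\le C/N$ for $i\le K$. By Lemma \ref{matrix} and exchangeability,
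$$\E\big[\one_\Omega\|mz-\sqrt v(G_i)\|_{(1)}^2\big]\le C\tau.$$
The same holds for the twin, with the same $m$ and $v$.

The vectors $X^0$ and $X'^0$ have the same first two components, given by $m$ and $\cC$. By \eqref{high} and Lemma \ref{fock},
$$|\E F(X^0+mz)-\E F(X'^0+mz')|\le C\sqrt\tau.$$
We apply Lemma \ref{erase} to both networks. Since $G$ is arbitrary, Theorem \ref{twin}(i) follows.

Under $\mathbf Q^{K,t}$, and given $(G_i)$, the record is also a Poisson superposition of families. Each point of $\Xi$ produces a Poisson number of actions, with bounded mean. Outside a negligible event, $\nu_1\ge m/4\ge\beta$ and the first cumulant is $m+\sqrt vG_i$. For $k\ge2$, the $k$-th cumulant is
$$\frac{Nm\gamma_0}{2A}\Big(\frac AN\Big)^k\int\prod_{l=1}^ke^{-\gamma_0(s_l-s)}\one_{\{s_l>s\}}\,ds.$$
It equals $\cC(s_1-s_2)$ for $k=2$, and it satisfies the bounds of Lemma \ref{tree}(i). So the comparison with $X^0+mz$ applies again, which proves Theorem \ref{null}. \qed

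\section{The second bound in total variation}

We prove Theorem \ref{twin}(ii). By (i), we may assume that $\delta$ is smaller than a suitable constant. We may also assume that $\delta\tau\le1$. Recall that $\delta\ge L^2/N$ and $t/N^2\le L^{-3}$.

Now $\tau$ can be large, and the networks need not be close to a common simple model. We couple them so that everything except $S$ differs by $O(\sqrt{\delta\tau})$. We then compare $S$ and $S'$ in law.

\subsection{Smoothing the degrees}
The rates $\sqrt v\bar D_i$ and $\sqrt v\bar D'_i$ live on different lattices. We blur them with a part of the Poisson noise. Let $n_0=\lceil t^2L^2/N^2\rceil$, so that $L^2\le n_0\le\beta t$. Let $\Gamma_i$ be i.i.d.\ Gamma$(n_0,1)$ variables, independent of $\theta$.

Given $\theta\in\Omega$, the record contains an independent Poisson process with rate $2\beta$ on each individual. Its number of points can be read on a unit Poisson process on $[0,2\beta t]$ whose $n_0$-th point is $\Gamma_i$. Given $\Gamma_i\le2\beta t$, this number is $n_0$ plus a Poisson$(2\beta t-\Gamma_i)$ variable. The event $\{\max_i\Gamma_i>2\beta t\}$ is negligible.

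Let $G_0$ be any test function of the record with $|G_0|\le1$. Let $G(\pi)$ be the mean of $G_0$ after $n_0$ independent uniform points are added to $\pi$ on each individual. With the corresponding $F$, we have shown that, up to a negligible error,
\begin{equation}\label{deconv}
\int G_0\,d\bP^{K,t}=\E F(Y),\qquad\text{where }Y=X(\theta)-\Gamma/t .
\end{equation}
The same holds for the twin, with the same $F$ and $Y'=X'(\theta')-\Gamma'/t$.

Put $J_i=(n_0-\Gamma_i)/(t\sqrt v)$. It is centered, its fourth moment is bounded, and $\Var J_i\le CL^2/N\le C\delta$.

\begin{lemma}\label{wass}
We have $W_2(\bar D_1+J_1,\bar D_1'+J_1')^2\le C\delta/N$.
\end{lemma}

\begin{proof}
Let $\varphi$ be the standard Gaussian density, and let
$$\varphi_N(s)=\varphi(s)\Big(1+\sum_{l=1}^{40}N^{-l/2}P_l(s;p)\Big)$$
be the Edgeworth approximation for $\bar D_1$. The $P_l$ are polynomials in $s$ with coefficients smooth in $p$. The Fourier transform of $\varphi_N$ differs from the characteristic function of $\bar D_1$ by at most $CN^{-20}e^{-c\omega^2}$ for $|\omega|\le c\sqrt N$, see \cite[Section 9]{BR}. Both are bounded everywhere.

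The characteristic function of $J_1$ has modulus $(1+\omega^2/(t^2v))^{-n_0/2}$. For $|\omega|\ge c\sqrt N$, we have $\omega^2/(t^2v)\ge cN^2/t^2$. Since $t\ge N$, its integral over this range is negligible, by the choice of $n_0$. By Fourier inversion, the density of $\bar D_1+J_1$ is uniformly within $CN^{-20}$ of the convolution of $\varphi_N$ with the law of $J_1$.

On $[-L,L]$ we have $\varphi_N/\varphi\in[1/2,2]$. Let $\bar G$ be independent of $J_1$, with density proportional to $\varphi_N\one_{[-L,L]}$. This density is at negligible $L^1$ distance from $\varphi_N$. Using Chebyshev's inequality outside $[-N^5,N^5]$, we get $\dtv(\bar D_1+J_1,\bar G+J_1)\le CN^{-10}$. The fourth moments are bounded, so a maximal coupling gives $W_2(\bar D_1+J_1,\bar G+J_1)^2\le CN^{-5}$. We define $\bar G'$ likewise, on the same interval.

By \eqref{close}, the densities of $\bar G$ and $\bar G'$ differ by at most $C\delta N^{-1/2}(1+|s|)^C\varphi(s)$. Their chi-square divergence, and hence their relative entropy, is at most $C\delta^2/N$. The law of $\bar G$ is a bounded perturbation of a Gaussian law restricted to an interval. By the Bakry--\'Emery and Holley--Stroock criteria, it satisfies a logarithmic Sobolev inequality with a universal constant. By the Otto--Villani theorem, $W_2^2$ is then at most a constant times the relative entropy; see \cite[Chapters 5 and 9]{BGL}. Thus $W_2(\bar G,\bar G')^2\le C\delta^2/N$. Adding the same independent variable does not increase $W_2$, and the lemma follows.
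\end{proof}

\subsection{The coupling}
The rows are built independently. For $i\le N'$, we proceed as follows.
\begin{itemize}
\item Couple $(D_i,\Gamma_i)$ and $(D_i',\Gamma_i')$ so as to achieve the bound of Lemma \ref{wass}.
\item Place the $D_i$ ones of row $i$ of $\theta$ uniformly. Let $D_i^*$ be the number of them in the first $N'$ columns.
\item Obtain row $i$ of $\theta'$ from these $N'$ entries by adding $(D_i'-D_i^*)_+$ ones or deleting $(D_i^*-D_i')_+$ ones, uniformly at random.
\end{itemize}
The rows $i>N'$ of $\theta$ have independent Bernoulli($p$) entries.

Then $(\theta,\Gamma)$ and $(\theta',\Gamma')$ have the right laws. Their joint law is invariant under relabeling of $\{1,\dots,N'\}$. It is also invariant when the first $N'$ entries of one row are permuted in both matrices. Moreover $\E(\bar D_i-\bar D_i')^2\le C\delta$, and $D_i-D_i^*$ is Binomial$(\delta N,p)$. Hence
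\begin{equation}\label{flips}
\Var(D_i'-D_i^*)+\E|D_i'-D_i^*|\le C\delta N,\qquad \Pr(\theta_{ij}\ne\theta'_{ij})\le C\delta\quad(i,j\le N').
\end{equation}

\begin{lemma}\label{cheap}
We have $\E\big[\one_{\Omega\cap\Omega'}\|(Y-S)-(Y'-S')\|_{(1)}^2\big]\le C\delta\tau$.
\end{lemma}

\begin{proof}
Complete the primed vectors and matrices with zeros. By \eqref{flips} and the bound on $\bar D_i-\bar D_i'$, we have $\E\|B-B'\|_F^2+\E|x-x'|^2\le C\delta$. The rows of $B-B'$ are independent and centered, so that also
$$\E|y-y'|^2+N^2\E(\bar x-\bar x')^2\le C\delta .$$

Let $B_*$ be the restriction of $B-B'$ to the first $N'$ rows and columns. Permuting its columns does not change the law of $(B_*,x')$. Averaging over the permutations,
\begin{align*}
\E\big[\one_{\{|x'|\le C_0\}}\big(|B_*x'|^2+\|B_*\diag(x')\|_F^2\big)\big]&\le\frac CN\E\big[|B_*\one|^2+\|B_*\|_F^2\big]\le\frac{C\delta}N.
\end{align*}
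On $\Omega\cap\Omega'$, we have $\|B\|+\|B'\|\le CN^{-1/2}$. Recall that $BP=x\one^T/N$ and $PB=\one y^T/N$. With all indices restricted to $\{1,\dots,N'\}$, these bounds give
$$\E\Big[\one_{\Omega\cap\Omega'}\Big(|Bx-B'x'|^2+\sum_{T\in\cT}\|T-T'\|_F^2\Big)\Big]\le\frac{C\delta}N.$$
By Lemma \ref{matrix}, \eqref{close} and $N^{-2}\le\delta/N$, still with this restriction,
\begin{equation}\label{diff}
\E\big[\one_{\Omega\cap\Omega'}\big(|(z-\rho x)-(z'-\rho'x')|^2+\|r-r'\|_F^2\big)\big]\le C\delta/N.
\end{equation}

We now examine the components of $(Y-S)-(Y'-S')$. The first one is
$$\sqrt v\,(\bar D_i+J_i-\bar D_i'-J_i')+m(z-\rho x)_i-m(z'-\rho'x')_i.$$
The second one is given by $r_{ij}-r_{ij}'$, because $\cC=\cC'$. By exchangeability, restricting one index to $\{1,\dots,K\}$ multiplies \eqref{diff} by $K/N'$. With Lemma \ref{wass}, these two components contribute at most $C\delta\tau$.

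For the third component, we use Lemma \ref{tree}(ii), where $\E d\le C\delta N$ by \eqref{close} and \eqref{flips}. Since $\kappa_3+\kappa_3'\le CN^{-2}$, it contributes at most $CN^{-2}t(K/N')\delta N\le C\delta\tau$. By \eqref{high}, the other components contribute at most $C\tau/N\le C\delta\tau$.
\end{proof}

\subsection{The edges between observed individuals}
Let $\theta^\vee_{ij}=\max(\theta_{ij},\theta_{ij}')$ for $i,j\le N'$, and $p^\vee=\E\theta^\vee_{11}$. We set
$$S^\vee=\sum_e(\theta^\vee_e-p^\vee)\,\iota_e(a').$$

\begin{lemma}\label{path}
Outside a negligible event, $Y-S+S^\vee\in\cK$. Moreover,
$$|\E F(Y-S+S^\vee)-\E F(Y)|\le C\sqrt{\delta\tau}.$$
The same statements hold with $Y',S'$ in place of $Y,S$.
\end{lemma}

\begin{proof}
Step 1: the path. Switch each entry with $\theta_{ij}=0$ and $\theta^\vee_{ij}=1$ at an independent uniform time in $[0,1]$. This defines $N'\times N'$ matrices $\theta(u)$. Put $\dot p=p^\vee-p\in[0,C\delta]$, $\dot a=a'-a$, $p_u=p+u\dot p$ and $a_u=a+u\dot a$. The vector
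$$Y^u=Y+\sum_e\iota_e(d_e),\qquad d_e=(\theta_e(u)-p_u)a_u-(\theta_e-p)a,$$
goes from $Y$ to $Y-S+S^\vee$.

\smallskip
Step 2: the path stays in $\cK$. Adding $\iota_e(d_e)$ adds this function to $\nu_2$ and subtracts its marginal from $\nu_1$. As $\theta_e(u)\ge\theta_e$, we have $d_e\ge-C(\delta g+|g-g'|)/N$.

At least $N/4$ individuals are hidden. So, outside a negligible event, for all $i,j\le N$,
$$\sum_{k>K}\theta_{ik}\theta_{jk}\ge cN,\qquad\sum_{k>K}\theta_{ik}\theta_{kj}\ge cN.$$
Consider the families made of exactly two lines of descent, of lengths $k$ and $l$ with $k+l\ge2$, which end at $(i,s)$ and $(j,s')$ and whose other $k+l-1$ actions are hidden. A length zero means that the endpoint is the immigrant. There are at least $(cN)^{k+l-1}$ choices for the hidden individuals. The absence of other children costs a factor at least $e^{-(k+l+1)}$. Hence, for a constant $\eta\in(0,1)$,
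\begin{equation}\label{slack}
\nu_2\big((i,s),(j,s')\big)\ge\frac cN\,\cS_\eta(s-s').
\end{equation}
By \eqref{dom}, $\nu_2$ remains nonnegative along the path when $\delta$ is small.

At $u=0$, we have $\nu_1\ge2\beta$. On individual $i$, it decreases by at most $C\delta$ plus $C/N$ times the number of switched entries in row $i$ and column $i$. The number for the row is at most $|D_i'-D_i^*|$. The number for the column is a sum of independent indicators with means at most $C\delta$. By Hoeffding's inequality, the decrease is at most $\beta/2$ outside a negligible event, when $\delta$ is small. Then $Y^u$ and all the $Y^u+\iota_e(a_u)$ belong to $\cK$, for all $u$.

\smallskip
Step 3: the derivative. Let $\bar\theta_i$ be the average of row $i$ of $\theta(u)$, and let $R_i(u)$ be the number of entries of this row which remain to be switched. We use the filtration generated by $\theta$, $\Gamma$, $(R_i(0))_i$ and the past of $\theta(\cdot)$. By the permutation invariance, the remaining entries form a uniform subset of the zeros of the row. So each zero of row $i$ is switched at rate
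$$\omega_i=\frac{\chi_i}{1-\bar\theta_i},\qquad\text{where }\chi_i=\frac{R_i(u)}{(1-u)N'},$$
with $\omega_i=0$ if the row has no zero. Given $R_i(0)=(D_i'-D_i^*)_+$, the variable $R_i(u)$ is Binomial$(R_i(0),1-u)$. By \eqref{flips},
\begin{equation}\label{chi}
\E(\chi_i-\dot p)^2\le\frac{C\delta}{N(1-u)},\qquad \E\chi_i^2\le\frac{C\delta^2}{1-u},\qquad\E(\bar\theta_i-p_u)^2\le\frac CN.
\end{equation}
Outside a negligible event, $\omega_i\le C\chi_i$ for all $i$ and $u$.

We compensate the jumps of $F(Y^u)$. For $e=(i,j)$, we use the identity $\omega_i(1-\theta_e(u))=\chi_i-\omega_i(\theta_e(u)-\bar\theta_i)$. Up to a negligible error,
$$\E F(Y^1)-\E F(Y^0)=\int_0^1\E[A_1+A_2+A_3]\,du,$$
where
\begin{align*}
A_1&=\nabla F(Y^u)\Big[\sum_e\iota_e\big((\bar\theta_i-p_u)\dot a+(\chi_i-\dot p)a_u\big)\Big],\\
A_2&=\sum_e\omega_i(1-\theta_e(u))\Big(F(Y^u+\iota_e(a_u))-F(Y^u)-\nabla F(Y^u)[\iota_e(a_u)]\Big),\\
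A_3&=\sum_e(\theta_e(u)-\bar\theta_i)\,\nabla F(Y^u)[\iota_e(\dot a-\omega_ia_u)].
\end{align*}

Step 4: the three terms. We have $\|a_u\|_{L^2}\le C/N$ and $\|\dot a\|_{L^2}\le C\delta/N$. By Lemma \ref{fock} and \eqref{chi},
$$\E|A_1|\le C\Big(\frac{K^2t}{N^2}\cdot\frac\delta{N(1-u)}\Big)^{1/2}\le C\sqrt{\frac{\delta\tau}{1-u}}.$$

In $A_2$, the last factor equals $\int_0^1(\nabla F(Y^u+s\iota_e(a_u))-\nabla F(Y^u))[\iota_e(a_u)]\,ds$. Lemma \ref{orth}, with $W_e=\omega_i(1-\theta_e(u))\iota_e(a_u)$, gives
$$\E|A_2|\le C\frac{\sqrt t}N\Big(\frac{K^2t}{N^2}\cdot\frac{\delta^2}{1-u}\Big)^{1/2}=\frac{C\delta\tau}{\sqrt{1-u}}.$$

In $A_3$, write $\theta_{ij}(u)-\bar\theta_i$ as the average over $k\le N'$ of $\theta_{ij}(u)-\theta_{ik}(u)$. Fix $k$. Exchanging the entries $(i,j)$ and $(i,k)$ in $\theta$, in $\theta'$ and in the switching times preserves the law. It leaves $\omega_i$ unchanged and turns $Y^u$ into a vector $Y^{u,e}$. So the term of index $k$ has the same expectation as
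$$\frac12\sum_e\big(\theta_{ij}(u)-\theta_{ik}(u)\big)\big(\nabla F(Y^u)-\nabla F(Y^{u,e})\big)[\iota_e(\dot a-\omega_ia_u)].$$
Outside a negligible event, all the $Y^{u,e}$ lie in $\cK$, and $\|Y^{u,e}-Y^u\|_{(r)}\le Cr\sqrt t/N$ by \eqref{sens}. Lemma \ref{orth} gives $|\E A_3|\le C\delta\tau/\sqrt{1-u}$. Integrating in $u$ and using $\delta\tau\le1$ proves the first claim.

\smallskip
Step 5: the twin. We run the same path from $\theta'$ to $\theta^\vee$, with $a_u=a'$ constant and $\dot p=p^\vee-p'$. Here $d_e\ge-C\delta g'/N$. The bound \eqref{slack} holds for the twin, with a smaller $\eta$, because $g'\ge\lambda(1-\rho)g$. So \eqref{dom} gives the positivity again. The rest of the proof only uses the permutation invariance and \eqref{flips}, now with $R_i(0)=(D_i^*-D_i')_+$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{twin}(ii)]
By Lemmas \ref{fock} and \ref{cheap},
$$|\E F(Y-S+S^\vee)-\E F(Y'-S'+S^\vee)|\le C\sqrt{\delta\tau}.$$
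Lemma \ref{path} then gives $|\E F(Y)-\E F(Y')|\le C\sqrt{\delta\tau}$. We conclude by \eqref{deconv}, since $G_0$ is arbitrary.
\end{proof}

\section{The estimators}

We prove Theorem \ref{upper}. We may assume that $\tau\ge1$, which implies $t\ge K$. We put $\|f\|_*=\|f\|_{L^1}+\|f\|_{L^2}$.

\subsection{The error due to the graph}
On $\Omega$, let
\begin{align*}
\zeta={}&\frac1K+\Big|\frac1K\sum_{i\le K}z_i\Big|+|\langle\xi\rangle|+|\langle\xi^2\rangle-p(1-p)|\\
&+N\|\langle r\rangle\|_{L^2}+N\|\langle\xi r\rangle\|_{L^2}+N^2\big\langle\|r\|_{L^2}^2\big\rangle .
\end{align*}

\begin{lemma}\label{zeta}
We have $\E[\one_\Omega\zeta]\le C/K$.
\end{lemma}

\begin{proof}
For the first line, we use independence and $\E[\one_\Omega|z_1-\rho x_1|]\le C/N$. By exchangeability and Lemma \ref{matrix}, $\E[\one_\Omega\|r_{12}\|_{L^2}^2]\le CN^{-3}$ and $\E[\one_\Omega\|r^\circ_{12}\|_{L^2}^2]\le CN^{-4}$. It remains to prove that $\E|\langle T\rangle|+\E|\langle\xi T\rangle|\le C/(KN)$ for $T\in\cT$.

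Up to exchanging $i$ and $j$, $(pN)^2T_{ij}$ is the sum over $k\le N$ of one of
$$\xi_{ik},\qquad\xi_{kj},\qquad\xi_{ik}\xi_{kj},\qquad\xi_{ik}\xi_{jk},\qquad\xi_{ij}\xi_{jk}.$$
Sum such a monomial, possibly multiplied by $\xi_{ij}$ or $\xi_{ji}$, over $i\ne j\le K$ and $k\le N$. The terms with $k\in\{i,j\}$ contribute at most $2K^2$.

Any other term contains, exactly once, a variable whose indices are $k$ and one of $i,j$. It is therefore orthogonal to the term $(i',j',k')$, unless these two indices appear among $i',j',k'$. This leaves $O(K)$ partners if $k>K$, and $O(N)$ partners if $k\le K$. The second moment of the sum is thus $O(K^4+K^3N)=O(K^2N^2)$. We conclude by dividing by $K(K-1)(pN)^2$.
\end{proof}

\subsection{The error due to the noise}
\begin{lemma}\label{noise}
On $\Omega$, for $f$ bounded and integrable, $i\ne j$ and real numbers $w_{ij}$,
$$|\Et\hat c^{\,l}_{ij}(f)-c_{ij}(f)|\le\frac{C\|f\|_*}{Nt},\qquad \Var_\theta\Big(\sum_{i\ne j}w_{ij}\hat c^{\,l}_{ij}(f)\Big)\le\frac{C\|f\|_{L^2}^2}t\sum_{i\ne j}w_{ij}^2 .$$
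\end{lemma}

\begin{proof}
Let $f^\circ(s,s')$ be the orthogonal projection of $f(s-s')$ onto the functions on $I_l^2$ with zero mean in each variable. Then $\|f^\circ\|_{L^2}^2\le t_0\|f\|_{L^2}^2$ and $|f^\circ(s,s')-f(s-s')|\le3\|f\|_{L^1}/t_0$. With $d\tilde Z^i=dZ^i-m_i\,ds$, we have $\hat c^{\,l}_{ij}(f)=t_0^{-1}\iint f^\circ\,d\tilde Z^id\tilde Z^j$. Its mean is
$$\int f(s)c_{ij}(s)(1-|s|/t_0)_+\,ds+O\big(\|f\|_{L^1}\|c_{ij}\|_{L^1}/t\big).$$
The first bound follows, since $\int s^2c_{ij}^2\le CN^{-2}$ by \eqref{env}.

The sum in the second bound is $\iint U\,d\tilde Zd\tilde Z$, where $U$ vanishes when the two individuals coincide, and $\|U\|_{L^2}^2\le t_0^{-1}\|f\|_{L^2}^2\sum w_{ij}^2$. Let $\Lambda_k$ be the ordinary cumulant measure of order $k$. It is nonnegative, being the intensity of $k$-tuples in a family, with repetitions allowed. The variance is the integral of $U(x_1,x_2)U(x_3,x_4)$ against
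$$\Lambda_2(dx_1,dx_3)\Lambda_2(dx_2,dx_4)+\Lambda_2(dx_1,dx_4)\Lambda_2(dx_2,dx_3)+\Lambda_4(dx_1,\dots,dx_4).$$
The marginals of $\Lambda_2$ have density $\kappa_1+\int\kappa_2$. Off the diagonal, the two-variable marginals of $\Lambda_4$ have density $4\kappa_2+5\int\kappa_3+\iint\kappa_4$. Both are bounded by Lemma \ref{tree}. By the Cauchy--Schwarz inequality, the variance is at most $C\|U\|_{L^2}^2$.
\end{proof}

\subsection{Proof of Theorem \ref{upper}}
We work on $\Omega$, since $\Pr(\Omega^c)\le C/K$.

Step 1: independence. By \eqref{env}, the mean number of families recorded in two different blocks $I_l$ is at most $CK^2/(Nt)\le C/\tau$. Without these families, the three blocks are independent given $\theta$. At a cost $C/\tau$ in total variation, we may thus replace their conditional law by the product of its marginals. We write $\|\cdot\|_\theta$ for the $L^2$ norm under this product, and we set $\epsilon=\zeta+1/\tau$. Note that $(K\tau)^{-1/2}\le\epsilon$.

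\smallskip
Step 2: fixed test functions. By Lemmas \ref{matrix} and \ref{noise}, and since $K\sqrt t=N\sqrt{K\tau}$,
\begin{equation}\label{Cest}
\|\hat\cC(f)-\cC(f)\|_\theta\le\frac CN\Big(\zeta+\frac1{\sqrt{K\tau}}\Big)\|f\|_*.
\end{equation}
Also $\Var_\theta\hat m\le C/(Kt)$, so that $\|\hat m-m\|_\theta\le C\epsilon$.

Let $f,f'$ be supported in $(0,\infty)$, with $\|f\|_*=\|f'\|_*=1$. Then $c_{ij}(f)=\cC(f)+\xi_{ij}a(f)+r_{ij}(f)$. The empirical covariance of $c_{ij}(f)$ and $c_{ij}(f')$ over the pairs is therefore within $C\zeta/N^2$ of $\psi(f)\psi(f')$. By independence and Lemma \ref{noise}, so is the conditional mean of $\hat V(f,f')$. Its conditional variance comes from two terms linear in the noise and one bilinear term. By Lemma \ref{noise}, it is at most
$$\frac C{K^4}\Big(\frac{K^2}{N^2t}+\frac{K^2}{t^2}\Big)=\frac C{N^4}\Big(\frac1{K\tau}+\frac1{\tau^2}\Big).$$
By homogeneity, for all $f,f'$ supported in $(0,\infty)$,
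\begin{equation}\label{Vest}
\|\hat V(f,f')-\psi(f)\psi(f')\|_\theta\le C\epsilon N^{-2}\|f\|_*\|f'\|_* .
\end{equation}

Step 3: the function $\hat\ell_q$. For $0<s\le\sqrt K$, the mean of $N\hat\ell_q(s)$ is at most $f_q*H(s)+C/t$ in absolute value, and its standard deviation is at most $CK^{-1/2}$. Hence $\big\|\,\|\hat\ell_q\|_*\big\|_\theta\le C/N$. By \eqref{Cest} and $\int_{\sqrt K}^\infty\psi\le C/(NK)$, we have $\|\psi(\hat\ell_q)-\psi(\ell_q)\|_\theta\le C\epsilon/N^2$. Applying \eqref{Vest} conditionally on the third block, we get
\begin{equation}\label{lest}
\|\hat V(\hat\ell_q,f_1)-\psi(\ell_q)\psi(f_1)\|_\theta\le C\epsilon/N^3.
\end{equation}

Step 4: the regression is not degenerate. The functions $q\mapsto N\cC(f_q)$ and $q\mapsto N\psi(f_q)$ do not depend on $N$. We claim that they are linearly independent in $L^2([1,2])$. Otherwise, by uniqueness of Laplace transforms, $\cC$ would be proportional to $g+\check g$. Let $s_1$ and $s_2$ be the mean and the variance of the density $g/\rho$. Then
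$$\frac{\int s^2\cC}{\int\cC}=\frac{\sum_{k,l\ge0}\rho^{k+l}\big((k+l)s_2+(k-l)^2s_1^2\big)}{(1-\rho)^{-2}-1}\ge\frac{2(s_2+s_1^2)}{(1-\rho)(2-\rho)}>s_2+s_1^2,$$
which is a contradiction.

The parameter set $(H(b))$ is compact for the weak convergence of $\phi(s)ds$. The two functions depend continuously on the parameters, since $g$ and $N\cC$ are uniformly bounded. Their Gram determinant and $N\psi(f_1)$ are thus bounded below by a constant $c(b)>0$. By \eqref{WH}, so is the Gram determinant of $N\cC(f_q)$ and $N^3\psi(\ell_q)\psi(f_1)$.

\smallskip
Step 5: conclusion. With $\alpha_1=\sigma\psi(f_1)$ and $\alpha_2=N/m$, identity \eqref{WH} reads
$$N^2\psi(f_q)\psi(f_1)=(N\alpha_1)\,N\cC(f_q)-(\alpha_2/N)\,N^3\psi(\ell_q)\psi(f_1).$$
By \eqref{Cest}, \eqref{Vest} and \eqref{lest}, the three functions of $q$ in this identity are estimated in $L^2([1,2])$ with mean error at most $C\epsilon$. By Step 4, the least squares coefficients are Lipschitz functions of these data, in a neighborhood of fixed size. Since
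$$N=m\alpha_2,\qquad p=\frac{\psi(f_1)^2}{\psi(f_1)^2+\alpha_1^2},$$
the conditional mean of $1\wedge(|\hat N/N-1|+|\hat p-p|)$ is at most $C\epsilon$. Lemma \ref{zeta} gives the first claim.

Finally, $1+\alpha_2\int\cC=(1-\rho)^{-2}$. By \eqref{Cest} and the moment assumption, $N\hat\cC(\one_{[-\Delta,\Delta]})$ estimates $N\int\cC$ with mean error at most $C(\Delta K^{-1/2}+\Delta^{-2})\le CK^{-1/3}$. This gives the claim on $\hat\rho$. \qed

\section{The final result}

\subsection{Proof of Corollary \ref{minimax}}
The upper bounds follow from Theorem \ref{upper}, because $1/K\le n^2/(Kt)$ in the stated range. They are trivial for $K=1$.

For the lower bounds, take $N=2n$, $\mu=1$, $p=1/2$ and $g(s)=e^{-2s}$, so that $\rho=1/2$. If $b$ is large, this network and its twins with $\lambda\ge1/2$ satisfy $(H(b))$. By \eqref{param}, along the family of twins, the size is proportional to $\rho(2-\rho)/(1-\rho)^2$, and $(1-p)/p$ is proportional to $(2-\rho)/(\rho(1-\rho)^2)$. Both functions have a nonzero derivative at $\rho=1/2$. Thus $|p-p'|\ge c\delta$ and $|\rho-\rho'|\ge c\delta$ for small $\delta$.

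A longer record can only lower the risks, and replacing $t$ by $\max(t,N)$ does not change $\max(1,\tau)$. So we may assume that $t\ge N$. Choose
$$N-N'=\Big\lceil\frac{c_1N}{\max(1,\tau)}\Big\rceil,$$
with $c_1$ small. For large $n$, we have $t\le N^2/(\log N)^3$ and $\tau\le N/(\log N)^3$, whence $N-N'\ge(\log N)^2$. Theorem \ref{twin}(ii) gives
$$\dtv(\bP^{K,t},\bP'^{K,t})\le C\sqrt{2c_1}\le1/2.$$
By Le Cam's two-point argument, each of the three risks is at least $c\delta$. This is the claimed lower bound.

Now let $(\log n)^3\ll K\le n$. If $Kt/n^2\to\infty$, the three risks tend to $0$ by Theorem \ref{upper}. If $Kt/n^2$ is bounded along a subsequence, then eventually $t\le n^2/(\log n)^3$ along it, and the risks stay bounded away from $0$. \qed

\subsection{Proof of Remark \ref{start}}
The system started empty is obtained from the stationary one by deleting the families whose immigrant arrives before time $0$. On $\Omega$, by \eqref{env}, the mean number of deleted actions of the first $K$ individuals in $[t,2t]$ is at most $CKt\int_t^\infty H$. This is at most $CK/t\le CN^2/(Kt)$, so Theorem \ref{upper} carries over. For the exponential kernels used in the lower bounds, it is at most $CKte^{-ct}$, which tends to $0$ when $t\ge(\log n)^2$. \qed

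\end{document}
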